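# Asymptotic normality of an intermittent estimator by resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morvai and Weiss proved a central limit theorem for an estimator of the conditional expectation of a stationary process along recurrence times. We give a short, elementary proof of their theorem. After a small fraction of the letters used by the estimator are resampled, these letters become independent and identically distributed given an initial block. The classical central limit theorem then applies, and no central limit theorem for martingales is needed. The proof works with a finite second moment and under a weaker rate condition.

*2010 Mathematics Subject Classification.* 62G05, 60G25, 60G10, 60F05.

*Key words and phrases.* Intermittent estimation, stationary processes, coupling.

## 1. Introduction

Once an estimator is known to be consistent, one asks how its error is distributed. Our purpose is to show that for a basic intermittent estimator this question reduces to the central limit theorem for independent and identically distributed (i.i.d.) variables.

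We first recall where the estimator comes from. Cover (1976) asked whether the conditional probability of the next output of an unknown stationary and ergodic binary process can be estimated with an error that tends to zero almost surely. When the data grow into the past, Ornstein (1978) showed that it can. Simpler schemes were given by Morvai et al. (1996) and Algoet (1999). When the data grow into the future it cannot, as was shown by Bailey (1976) and Ryabko (1988).

One way around this obstacle is to estimate only at selected stopping times. Morvai (2003) did so for binary processes, using the times at which the whole observed block recurs. Morvai and Weiss (2005, 2021) extended the consistency of this scheme to countable alphabets. The main result of the latter paper, its Theorem 2.16, gives conditions under which the scaled error converges to a mixture of normal laws. When the conditional variance is positive, normalizing by the conditional standard deviation gives a standard normal limit that is independent of the process. Their proof verifies the hypotheses of the central limit theorems for martingale arrays with a random limiting variance in Hall and Heyde (1980, Corollaries 3.1 and 3.2). Related theorems on the difference between a sample mean and a predictive mean, due to Berti et al. (2004, 2011), also rest on martingale central limit theorems.

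We argue differently. The conditional distribution of the $j$-th sampled letter converges as $j\to\infty$. So for large $k$, occasional replacements suffice to give every later letter the same conditional distribution as the $k$-th. The modified letters are exactly i.i.d. given the data up to the $k$-th stopping time. The mixture of normal laws and the asymptotic independence both come from conditioning on those data.

The replacement rule is the standard maximal coupling. The idea of coupling a dependent sequence, term by term, with an independent one is found in Berkes and Philipp (1979). Berkes and Péter (1986) used approximation by exchangeable sequences to simplify the subsequence theorems of Aldous (1977). From Morvai (2003) and Morvai and Weiss (2021) we keep the auxiliary sequence $\tilde X$ and the treatment of the centering term in (3.2). We prove all that we need about both.

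Section 2 states the theorem and Section 3 proves it. The one auxiliary lemma is in the Appendix.

## 2. Results

Throughout, $\{X_n\}_{n=-\infty}^{\infty}$ is a stationary process, not necessarily ergodic, with values in a finite or countable set $\mathcal X$, and $f:\mathcal X\to\mathbb R$ satisfies $Ef^2(X_1)<\infty$. We write $X_m^n$ for the word $X_m\dots X_n$. Put

$$\lambda_0=0,\qquad \lambda_{n+1}=\lambda_n+\min\{t>0: X_t^{t+\lambda_n}=X_0^{\lambda_n}\}.$$

By Poincaré recurrence, almost surely every word that occurs in $X_0^\infty$ occurs infinitely often. Thus each $\lambda_n$ is an almost surely finite stopping time, and $\lambda_n\ge n$. The observed block, the letter following it, and the estimator are

$$W_n=X_0^{\lambda_n},\qquad Y_n=X_{\lambda_n+1},\qquad m_n=\frac1n\sum_{j=0}^{n-1}f(Y_j).$$

The word $W_{n+1}$ begins and ends with $W_n$, and it determines both $W_n$ and $Y_n$.

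**Example 2.1.** If $X_0^{11}=abcaabcaabca$, then $W_0=a$, $W_1=abca$, $W_2=abcaabca$ and $W_3=X_0^{11}$. The sampled letters $Y_0,Y_1,Y_2$ are $b,a,a$. The two copies of $W_2$ in $W_3$ overlap.

The quantity to be estimated and the scaled error are

$$\mu_n=E(f(Y_n)\mid W_n),\qquad \Delta_n=\sqrt n\,(m_n-\mu_n).$$

Define nonnegative random variables $\eta$, $\eta_n$ and $s_n$ by

$$\eta^2=\operatorname{Var}(f(X_1)\mid X_{-\infty}^0),\qquad \eta_n^2=\operatorname{Var}(f(Y_n)\mid W_n),\qquad s_n^2=\frac1n\sum_{j=0}^{n-1}\eta_j^2 .$$

**Theorem 2.2.** *Suppose that $Ef^2(X_1)<\infty$ and that, almost surely,*

$$E(f(X_1)\mid X_{-n}^0)-E(f(X_1)\mid X_{-\infty}^0)=o(n^{-1/2}).\tag{2.1}$$

*Then $\Delta_n$ converges in distribution to the law with characteristic function $E(e^{-\eta^2t^2/2})$. If also $\eta>0$ almost surely, then for every real $t$ and every $H\in\sigma(X_{-\infty}^\infty)$,*

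$$P(\{\Delta_n/s_n<t\}\cap H)\to\Phi(t)P(H),\tag{2.2}$$

*where $\Phi$ is the standard normal distribution function. In particular, $P(\Delta_n/s_n<t)\to\Phi(t)$.*

The ratio in (2.2) is well defined, since $ns_n^2\ge\eta_0^2\ge E(\eta^2\mid X_0)>0$ almost surely.

**Remark 2.3.** Theorem 2.2 contains Theorem 2.16 of Morvai and Weiss (2021). The conclusions are their (2.15)–(2.17), with the misprint $X_{\lambda_n+1}$ in (2.15) read as $f(X_{\lambda_n+1})$. They assume that $E|f(X_1)|^{2+2\alpha}<\infty$ for some $\alpha>0$. They also assume that, for some $\epsilon>0$ and finite random variables $C$ and $n_0$, almost surely

$$|E(f(X_1)\mid X_{-n}^0)-E(f(X_1)\mid X_{-m}^0)|\le Cn^{-1/2-\epsilon}\qquad(m>n\ge n_0).$$

Letting $m\to\infty$ gives (2.1).

**Remark 2.4.** The extra moment in the earlier proof serves to check a conditional Lindeberg condition. No such condition arises here. We also dispense with the backward recurrence times and the two-sided extension of $\tilde X$ used in that proof.

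## 3. Proofs

We use three textbook facts (cf. Durrett, 2019).

* *Lévy's convergence theorem.* If $E|\xi|<\infty$ and $\mathcal F_n\uparrow\mathcal F$, then $E(\xi\mid\mathcal F_n)\to E(\xi\mid\mathcal F)$ almost surely.
* *The classical central limit theorem.* If $\xi_1,\xi_2,\dots$ are i.i.d. with mean zero and variance $v\in[0,\infty)$, then $n^{-1/2}(\xi_1+\dots+\xi_n)$ converges in distribution to the centered normal law of variance $v$.
* *Weak convergence.* Convergence in distribution can be tested on bounded Lipschitz functions. It is preserved by measurable maps that are continuous almost everywhere for the limit law.

Let $p(w)$ be the probability of the word $w$, and let $p(a\mid w)=p(wa)/p(w)$ when $p(w)>0$. Since $\lambda_n$ is a stopping time, for each possible value $w$ of $W_n$ we have $W_n=w$ exactly when $X_0^\infty$ begins with $w$. Hence the conditional distribution of $Y_n$ given $W_n$ is

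$$p_n=p(\,\cdot\mid W_n),$$

and $\mu_n$ and $\eta_n^2$ are the mean and variance of $f$ under $p_n$.

### 3.1. Proof of Theorem 2.2

**Step 1. The conditional distributions converge.** Each $W_n$ is a proper suffix of $W_{n+1}$, so there is a left-infinite sequence $\tilde X_{-\infty}^0$ with $W_n=\tilde X_{-\lambda_n}^0$ for all $n$. By Lemma 4.1 it has the distribution of $X_{-\infty}^0$.

Consider $p(\,\cdot\mid X_{-l}^0)$ as $l\to\infty$. By Lévy's theorem, almost surely the probability of each letter converges and the variance of $f$ tends to $\eta^2$. By (2.1), the mean of $f$ converges with error $o(l^{-1/2})$. Apply these statements to $\tilde X$ and take $l=\lambda_n\ge n$. We find that, almost surely,

$$p_n(a)\text{ converges for every }a,\qquad \eta_n\to\tilde\eta,\qquad \mu_n=\tilde\mu+o(n^{-1/2}),\tag{3.1}$$

where $\tilde\mu$ and $\tilde\eta$ are finite functions of $X_0^\infty$, and $\tilde\eta$ has the distribution of $\eta$. Summing over $j$ gives

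$$s_n\to\tilde\eta\qquad\text{and}\qquad\sum_{j=0}^{n-1}(\mu_j-\mu_n)=o(\sqrt n)\qquad\text{almost surely.}\tag{3.2}$$

Moreover,

$$\delta_k:=2\sum_{a\in\mathcal X}f^2(a)\,\sup_{j\ge k}E|p_j(a)-p_k(a)|\to0\qquad(k\to\infty).\tag{3.3}$$

Indeed, each supremum tends to zero by (3.1) and bounded convergence. It is at most $2p(a)$, because $Ep_j(a)=P(Y_j=a)=p(a)$ by Lemma 4.1. Since $\sum_af^2(a)p(a)<\infty$, dominated convergence gives (3.3).

**Step 2. Resampling.** Fix $k$. For each $j\ge k$ we turn $Y_j$ into a letter $Y_j'$ by the following rule.

> Keep $Y_j$ with probability $\min\{1,\,p_k(Y_j)/p_j(Y_j)\}$. Otherwise remove it, and insert a letter drawn with probabilities proportional to $(p_k-p_j)^+$.

The random choices at stage $j$ are made with a uniform variable $U_j$, where $U_k,U_{k+1},\dots$ are independent of each other and of the process. The $\sigma$-algebras $\mathcal G_j=\sigma(W_j,U_k,\dots,U_{j-1})$ increase, and $Y_j$ and $Y_j'$ are $\mathcal G_{j+1}$-measurable.

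Given $\mathcal G_j$, the letter $Y_j$ still has distribution $p_j$. Also, $(p_j-p_k)^+$ and $(p_k-p_j)^+$ have the same total mass. So, given $\mathcal G_j$, a letter $a$ is

* observed and kept with probability $\min\{p_j(a),p_k(a)\}$,
* observed and removed with probability $(p_j(a)-p_k(a))^+$,
* inserted with probability $(p_k(a)-p_j(a))^+$.

Adding the first and third probabilities gives $P(Y_j'=a\mid\mathcal G_j)=p_k(a)$, which depends on $W_k$ alone. Therefore *given $W_k$, the letters $Y_k',Y_{k+1}',\dots$ are i.i.d. with distribution $p_k$.*

The second and third probabilities add up to $|p_j(a)-p_k(a)|$. The difference $D_j=f(Y_j)-f(Y_j')$ vanishes when the letter is kept, and otherwise $D_j^2\le2f^2(Y_j)+2f^2(Y_j')$. Hence $ED_j^2\le\delta_k$.

For $n>k$ put

$$T_n=\frac1{\sqrt n}\sum_{j=k}^{n-1}\big(f(Y_j')-\mu_k\big).$$

Since $E(D_j\mid\mathcal G_j)=\mu_j-\mu_k$, we have

$$\sqrt n\,(\Delta_n-T_n)=\sum_{j=k}^{n-1}\big(D_j-E(D_j\mid\mathcal G_j)\big)+\sum_{j=0}^{k-1}\big(f(Y_j)-\mu_j\big)+\sum_{j=0}^{n-1}(\mu_j-\mu_n).$$

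The terms of the first sum are orthogonal, so its second moment is at most $n\delta_k$. The second sum does not depend on $n$, and the third is $o(\sqrt n)$ almost surely by (3.2). Consequently

$$\limsup_{n\to\infty}E\min\{1,|\Delta_n-T_n|\}\le\sqrt{\delta_k}.\tag{3.4}$$

**Step 3. Passing to the limit.** Let $N$ be a standard normal variable independent of the process. Let $h:\mathbb R^2\to[0,1]$ be Lipschitz with constant $1$. For $H\in\sigma(X_{-\infty}^\infty)$ put $G_k=P(H\mid W_k)$ and $G=P(H\mid X_0^\infty)$. By Lévy's theorem, $G_k\to G$ almost surely.

On each of the countably many events $\{W_k=w\}$, the variables $G_k$, $\mu_k$ and $\eta_k$ are constant and the classical central limit theorem applies to $T_n$. Summing over $w$, we get

$$\lim_{n\to\infty}E\big(G_k\,h(T_n,\eta_k)\big)=E\big(G_k\,h(\eta_kN,\eta_k)\big).$$

Together with (3.4) and $s_n\to\tilde\eta$, this yields

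$$\limsup_{n\to\infty}\Big|E\big(G\,h(\Delta_n,s_n)\big)-E\big(G_k\,h(\eta_kN,\eta_k)\big)\Big|\le E|G-G_k|+\sqrt{\delta_k}+E\min\{1,|\tilde\eta-\eta_k|\}.$$

Now let $k\to\infty$. By (3.1), (3.3) and bounded convergence,

$$\lim_{n\to\infty}E\big(G\,h(\Delta_n,s_n)\big)=E\big(G\,h(\tilde\eta N,\tilde\eta)\big).$$

As $\Delta_n$, $s_n$ and $\tilde\eta$ are functions of $X_0^\infty$, we may replace $G$ by the indicator of $H$ on both sides. Thus, whenever $P(H)>0$,

$$(\Delta_n,s_n)\to(\tilde\eta N,\tilde\eta)\quad\text{in distribution under }P(\,\cdot\mid H).\tag{3.5}$$

Taking $H=\Omega$ shows that $\Delta_n$ converges in distribution to $\tilde\eta N$, whose characteristic function is $E(e^{-\tilde\eta^2t^2/2})=E(e^{-\eta^2t^2/2})$.

If $\eta>0$ almost surely, then $\tilde\eta>0$ almost surely, and we may apply the map $(x,y)\mapsto x/y$ to (3.5). So $\Delta_n/s_n\to N$ in distribution under $P(\,\cdot\mid H)$. Since $N$ is independent of $H$, this is (2.2). The case $P(H)=0$ is trivial. ∎

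## 4. Appendix

The following statement is known, cf. Lemma 1 in Morvai (2003) and Lemma 4.1 in Morvai and Weiss (2021). We prove it by expressing the symmetry behind their arguments in terms of words. The words involved are the privileged words of Kellendonk et al. (2013). The prefix and suffix properties are familiar for return words, cf. Durand and Perrin (2022).

**Lemma 4.1.** *For $0\le l\le n$, the word $X_{\lambda_n-l}^{\lambda_n+1}$ has the same distribution as $X_{-l}^1$.*

*Proof.* Let $L_n$ be the set of values of $W_n$ over all sequences of letters with $\lambda_n<\infty$, regardless of their probability. Any sequence beginning with $w\in L_n$ has $W_n=w$. So no word of $L_n$ is a proper prefix of another.

Now $L_0=\mathcal X$, and $L_{n+1}$ consists of the words in which some word of $L_n$ occurs exactly twice, once at the beginning and once at the end. By induction, $L_n$ is closed under reversal. So no word of $L_n$ is a proper suffix of another either.

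Fix a word $u$ of length $l+1$ and a letter $a$. Summing over the words $w\in L_n$ that end with $u$, and using stationarity, we get

$$P\big(X_{\lambda_n-l}^{\lambda_n+1}=ua\big)=\sum_wp(wa)=\sum_wP\big(X_{-\infty}^1\text{ ends with }wa\big)\le P\big(X_{-l}^1=ua\big),$$

because the events in the last sum are disjoint. The two ends of this chain each sum to one over all $ua$, so equality holds. ∎
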